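# Counting optimal policies in information directed reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An episodic MDP with $S$ states, $A$ actions and horizon $H$ has $A^{SH}$ deterministic policies. We ask how many of them are optimal for some MDP whose rewards and transitions do not depend on the timestep. The number is polynomial in $H$ for two states and exponential from three states on. With many states and actions it grows roughly like the square root of the total, whether or not the transitions are fixed. As a consequence, we determine the worst-case Bayesian regret of information directed reinforcement learning with known transitions up to an absolute constant.

## 1. Introduction

We consider an agent that interacts over many episodes with an unknown Markov decision process (MDP). Information-directed sampling (Russo & Van Roy, 2018) balances the regret of a decision against what it reveals about the best decision. Its guarantees therefore scale with the entropy of the best decision. Zanette & Sarkar (2017) carry this principle to reinforcement learning with the algorithm EXACT-IDRL, which seeks information about the optimal policy. They bound the entropy of that policy by $SH\ln A$, the logarithm of the number of all policies. Their practical variant only considers policies that are optimal in some MDP.

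Their MDPs are time-homogeneous, so the number of parameters does not grow with $H$. One might expect that few policies can be optimal and that the factor $H$ in the entropy is an artifact. This suggests a basic question: *how many policies can actually be optimal?*

Earlier work points in both directions. The decision rules of finite-horizon dynamic programming can oscillate (Brown, 1965), even aperiodically (Bather, 1973), and computing them is EXPTIME-complete for a horizon given in binary (Balaji et al., 2019). On the other hand, for fixed $S$, $A$ and accuracy, polynomially many policies in $H$ suffice to contain a *nearly* optimal one for every MDP (Wang et al., 2020). Harwood et al. (2026) compute the information carried by an optimal stationary policy. Later regret analyses use other learning targets (Hao & Lattimore, 2022) or avoid entropy altogether (Goo & Hong, 2026). We know of no earlier estimate of the growth rate of the number of exactly optimal policies beyond the trivial one.

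The closest counting results concern maxout networks (Montúfar et al., 2014; 2022), since a Bellman update is a layer of such a network. Applied one timestep at a time with the rewards as inputs, the sharp single-layer bound of Montúfar et al. (2022) only returns $A^{SH}$.

This paper establishes the following:

- For $S\ge3$, the number of policies that are optimal in some MDP is $e^{(\gamma+o(1))H}$, where
$$\lfloor S/2\rfloor\ln(2A)-\ln\tfrac{16}{9}\;\le\;\gamma\;\le\;\tfrac S2\ln(4A-4).$$
For $S=2$ it is polynomial in $H$.
- Letting the transitions vary gives exactly the same rate as fixing the worst transitions for each horizon.
- The regret bound of Zanette & Sarkar is tight for EXACT-IDRL in $S$, $A$, $H$ and the number of episodes. This happens on instances where the regret of posterior sampling has a bound independent of $H$.

## 2. Preliminaries

### 2.1. Notation

Let $[n]=\{1,\dots,n\}$. The states are $[S]$ and the actions are $[A]$, with $A\ge2$. An MDP has mean rewards $r\in\mathbb R^{SA}$ and a kernel $P$ whose rows $P_{s,a}$ are probability vectors. We index time by the number of steps left, so that
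$$V_0=0,\qquad V_h(s)=\max_a\{r(s,a)+P_{s,a}V_{h-1}\}.\tag{1}$$
Let $\sigma_h(s)$ be the smallest maximizing action. We call $\sigma_h$ a *decision rule* and $\varphi^*(P,r)=(\sigma_1,\dots,\sigma_H)$ the *optimal policy*.

**Definition 1.** *The sets of policies that can be optimal, with fixed and with arbitrary transitions, are*
$$\Phi_H(P)=\{\varphi^*(P,r):r\in\mathbb R^{SA}\},\qquad \Phi_H=\bigcup_P\Phi_H(P).$$

The largest entropy of the optimal policy over all priors is $\ln|\Phi_H|$, or $\ln|\Phi_H(P)|$ if $P$ is known. Replacing $r$ by $\alpha r+\beta$ with $\alpha>0$ preserves all maximizers, so the rewards may be confined to any interval.

A tie-breaking convention is needed because every policy is optimal when $r=0$. The lower bounds in Propositions 2 and 4 also hold when ties are broken at random.

### 2.2. EXACT-IDRL

The true MDP is drawn from the agent's prior, and $\mu^*$ is its optimal policy. Before episode $t$, let $\Delta_t(\mu)$ be the posterior expected regret of policy $\mu$. Let $I_t(\mu)$ be the mutual information, under the posterior, between $\mu^*$ and a rollout of $\mu$. EXACT-IDRL draws its policy from a distribution $\pi$ that minimizes
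$$\frac{(\pi^\top\Delta_t)^2}{\pi^\top I_t}.$$

Suppose that the transitions are known, the initial state is fixed, and the total reward of each episode lies in $[0,1]$. Proposition 1 of Zanette & Sarkar (2017) bounds the Bayesian regret over $T$ episodes by
$$S\sqrt{\tfrac12HA\ln(A)\,T}.\tag{2}$$
Their proof gives $\sqrt{SA\,\mathrm{Ent}(\mu^*)\,T/2}$ and then uses $\mathrm{Ent}(\mu^*)\le SH\ln A$.

### 2.3. Reward Shaping

Potential-based shaping (Ng et al., 1999) lets the rewards absorb any terminal value.

**Lemma 1.** *Recursion (1) started from $V_0=x$ has the same maximizers as the recursion started from $0$ with rewards $r(s,a)+P_{s,a}x-x(s)$. In particular, any $L$ consecutive decision rules of a policy in $\Phi_H(P)$ form a policy in $\Phi_L(P)$.*

All proofs are in the appendix.

## 3. The Space of Optimal Policies

### 3.1. Upper Bound

**Proposition 1.** *For every kernel $P$ and every $H$,*
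$$|\Phi_H(P)|\le\big(e(H+2)\big)^{SA}\,(4A-4)^{SH/2}.$$

The idea is to treat both rewards and values as variables. The Bellman inequalities then define one convex polyhedron, and each optimal policy corresponds to a face. After making $SA$ further constraints tight, that face becomes a vertex in dimension $SH$. Convexity allows such a vertex to be identified from only half of its decisions. We use the following form of this fact.

**Lemma 2.** *Let $\ell_{i,a}$, for $i\in[n]$ and $a\in[A]$, be affine functions on an $n$-dimensional affine space. Let $\Pi$ be the set of $\mu\in[A]^n$ for which the equations $\ell_{i,\mu(i)}=0$, $i\in[n]$, have a unique solution $y_\mu$, and $\ell_{i,a}(y_\mu)>0$ whenever $a\ne\mu(i)$. Then $|\Pi|\le(4A-4)^{n/2}$.*

This is a colored version of the upper bound theorem for polytopes (McMullen, 1970). Its proof combines the argument of Seidel (1995) with a dimension count familiar from balanced complexes (Stanley, 1979).

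### 3.2. Lower Bound

For $S\ge3$, define
$$R(S,A)=\begin{cases}(2A-1)(2A)^{(S-3)/2}&\text{if $S$ is odd},\\ (2A-1)^2(2A)^{(S-4)/2}&\text{if $S$ is even}.\end{cases}$$

**Proposition 2.** *Let $S\ge3$. There are $R=R(S,A)$ distinct decision rules $\tau_1,\dots,\tau_R$ and a nonempty open set of kernels with positive entries that have the following property. For each such kernel and each $H$, every sequence in $\{\tau_1,\dots,\tau_R\}^H$ is the optimal policy for some reward vector, with a unique maximizer at every state and timestep.*

We group the states in pairs and let each pair fold the space of value functions about $2A$ times. Folding comes from the study of neural networks (Montúfar et al., 2014; 2022), and Balaji et al. (2019) simulate piecewise linear maps by Bellman updates. Here one stochastic kernel must keep folding at every step, although it contracts differences of values. We arrange that it expands their *direction* while it contracts their size. Kruglikov & Rypdal (2006) exhibit a related phenomenon for piecewise affine contractions.

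### 3.3. Unknown Transitions

When $P$ also varies, the Bellman inequalities are bilinear and the convexity argument no longer applies. The growth rate is nevertheless unchanged.

**Proposition 3.** *The limits*
$$\gamma(S,A)=\lim_{H\to\infty}\frac{\ln|\Phi_H|}{H}=\lim_{H\to\infty}\frac{\ln\max_P|\Phi_H(P)|}{H}$$
*exist and are equal. For $S\ge3$,*
$$\ln R(S,A)\le\gamma(S,A)\le\tfrac S2\ln(4A-4).$$
*For $S=2$ and fixed $A$, $|\Phi_H|$ is bounded by a polynomial in $H$.*

The proof cuts a long policy into blocks of fixed length. The kernel affects the list of possible blocks, but only finitely many such lists exist.

Since $R(S,A)\ge\frac9{16}(2A)^{\lfloor S/2\rfloor}$, we obtain the bounds announced in the introduction. They have three consequences:

1. For $A\ge3$ we have $4A-4<A^2$. The fraction of policies that are optimal in any MDP is therefore exponentially small in $H$.
2. For even $S\ge4$, $\gamma(S,A)\sim\frac S2\ln A$ as $A\to\infty$. This is half of the trivial exponent.
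3. As $S\to\infty$, the bounds determine $\gamma(S,A)/S$ to within half a bit for every $A$. For $A=2$ they give the exact limit $\ln 2$.

## 4. Bayesian Regret of EXACT-IDRL

Proposition 2 shows that a better entropy estimate cannot remove $\sqrt H$ from (2). The next result shows that no other analysis can remove it either. We compare with posterior sampling (PSRL; Osband et al., 2013), which follows the optimal policy of one posterior sample in each episode.

**Proposition 4.** *Let $S\ge16$, $A\ge2$, $H\ge2\log_2S$ and $T\ge1$. There is a prior with known transitions, a fixed initial state and total rewards in $[0,1]$ under which EXACT-IDRL has Bayesian regret at least*
$$2^{-10}\min\Big\{T,\;S\sqrt{HA\ln(A)\,T}\Big\},$$
*while PSRL has Bayesian regret at most $\sqrt{SAT\ln(SA)}$.*

Together with (2) and the trivial bound $T$, this determines the worst-case regret of EXACT-IDRL up to an absolute constant.

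The instance joins a bandit problem to a rarely visited copy of the MDP of Proposition 2. The copy contributes almost no reward, but it contributes order $SH\ln A$ to the entropy of $\mu^*$. A suboptimal action doubles the chance of entering it, and the agent keeps choosing that action.

**Remark on the reward distributions.** The construction uses noiseless real-valued rewards in the copy, which (2) allows. Rich observations are necessary. With Bernoulli rewards, the visit and success counts are sufficient statistics, so the whole history carries at most $2SA\ln(HT+1)$ nats about the MDP.

## 5. A Numerical Example

The mechanism behind Proposition 2 can be checked by hand on the following kernel.

| State | $60\,P_{s,1}$ | $60\,P_{s,2}$ |
|---|---|---|
| 1 | $(13,25,22)$ | $(39,3,18)$ |
| 2 | $(25,13,22)$ | $(3,39,18)$ |
| 3 | $(17,17,26)$ | $(17,17,26)$ |

For a value vector $x$ with $w=x(3)-\frac12(x(1)+x(2))>0$, put $t=3(x(1)-x(2))/w$. If $|t|<3/2$, a Bellman update with zero rewards keeps $w$ positive and acts as follows.

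| Range of $t$ | Actions in states 1, 2 | New value of $t$ |
|---|---|---|
| $(-3/2,-1/2)$ | $1,2$ | $6(t+1)/(3+2t)$ |
| $(-1/2,1/2)$ | $1,1$ | $-3t$ |
| $(1/2,3/2)$ | $2,1$ | $6(t-1)/(3-2t)$ |

Each of the intervals $(-\frac76,-\frac12)$, $(-\frac12,\frac12)$ and $(\frac12,\frac76)$ is mapped onto $(-\frac32,\frac32)$, which contains all three. Every sequence of the three decision rules therefore arises from some terminal value. By Lemma 1, $|\Phi_H(P)|\ge3^H$.

## 6. Conclusion

A time-homogeneous MDP with three states can already have exponentially many candidates for its optimal policy. Convexity limits them to about the square root of all policies when there are many actions. An agent that seeks information about the exact optimal policy can be made to pay for this entropy.

Two gaps remain. The growth factor per state and timestep is only located between $\sqrt{2A}$ and $2\sqrt{A-1}$ for large $S$. For odd $S$, the coefficient of $\ln A$ is only located between $(S-1)/2$ and $S/2$.

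The policies in our construction are separated by exponentially small action gaps, which is consistent with the small approximate covers of Wang et al. (2020). Proposition 4 thus gives a quantitative reason to prefer approximate learning targets.

## Appendix

### Proof of Lemma 1

Let $V_h$ be the iterates started from $x$. Let $V'_h$ be those started from $0$ with the shaped rewards $r'$. If $V'_{h-1}=V_{h-1}-x$, then
$$r'(s,a)+P_{s,a}V'_{h-1}=r(s,a)+P_{s,a}V_{h-1}-x(s).$$
The maximizers therefore agree and $V'_h=V_h-x$, which proves the first claim by induction. For the block $(\sigma_{k+1},\dots,\sigma_{k+L})$, take $x$ to be the value function with $k$ steps left. ∎

### Proof of Lemma 2

The points $y_\mu$ are distinct, because the functions that vanish at $y_\mu$ determine $\mu$. For each $\mu\in\Pi$, the linear parts of the $\ell_{i,\mu(i)}$ form a basis. Any affine function $c$ can thus be written as
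$$c(y)-c(y_\mu)=\sum_{i=1}^n\lambda_i^\mu\,\ell_{i,\mu(i)}(y).\tag{3}$$
Choose $c$ generically, so that the values $c(y_\mu)$ are distinct and every $\lambda^\mu_i$ is nonzero. Let $N_\mu=\{i:\lambda_i^\mu<0\}$. Define $\chi_\mu:[A]^n\to\{0,1\}$ to be the indicator of agreeing with $\mu$ on $N_\mu$.

Suppose that $\nu\in\Pi$, $\nu\ne\mu$ and $\chi_\mu(\nu)=1$. At $y=y_\nu$, the terms of (3) with $i\in N_\mu$ vanish and the others are nonnegative. Hence $c(y_\nu)>c(y_\mu)$. When $\Pi$ is ordered by $c$, the matrix $(\chi_\mu(\nu))_{\mu,\nu\in\Pi}$ is therefore triangular with unit diagonal. It follows that the functions $\chi_\mu$ are linearly independent.

Since $\mathbf 1\{\nu(i)=1\}=1-\sum_{a\ne1}\mathbf 1\{\nu(i)=a\}$, each $\chi_\mu$ with $|N_\mu|\le n/2$ lies in the span of the products
$$\prod_{i\in I}\mathbf 1\{\nu(i)=a_i\},\qquad |I|\le n/2,\quad a_i\ne1.$$
There are thus at most $\sum_{j\le n/2}\binom nj(A-1)^j$ such $\mu$.

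Replacing $c$ by $-c$ replaces each $N_\mu$ by its complement. The remaining $\mu$ therefore number at most $\sum_{j<n/2}\binom nj(A-1)^j$. Adding the two bounds gives
$$|\Pi|\le\sum_{j=0}^n\binom nj(A-1)^{\min(j,n-j)}\le2^n(A-1)^{n/2}.\qquad∎$$

### Proof of Proposition 1

Put $n=SH$ and $d=SA$. For each $\mu\in\Phi_H(P)$, choose $r_\mu\in(0,1)^d$ with $\varphi^*(P,r_\mu)=\mu$.

We first remove ties. Add the bonus $\xi_{h,s,a}=-a\,\eta^{H+1-h}$ to the reward of $(s,a)$ when $h$ steps are left. This changes $V_{h-1}$ by $O(\eta^{H+2-h})$, which is negligible compared with the differences between the bonuses at step $h$. For small $\eta>0$, each of the finitely many policies $\mu$ then consists of the unique maximizers under $r_\mu$. This remains true under small changes of $\xi$.

Consider the variables $y=(r,x_1,\dots,x_H)\in\mathbb R^{d+n}$, with $x_0=0$. For $i=(h,s)$, write $\mu(i)=\sigma_h(s)$ and define
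$$\ell_{i,a}(y)=x_h(s)-r(s,a)-\xi_{h,s,a}-P_{s,a}x_{h-1}.$$
Together with $r(s,a)$ and $1-r(s,a)$, these form a family of $nA+2d=d(H+2)$ affine functions.

Perturb their constant terms slightly, so that no $n+d+1$ of them have a common zero. This is possible because each such coincidence imposes a nontrivial linear relation on the constant terms.

Let $Q_\mu$ be the set where all functions of the family are nonnegative and $\ell_{i,\mu(i)}=0$ for all $i$. It contains $r_\mu$ together with its perturbed value functions. It is bounded, since $r$ is bounded and the equations determine $x_1,\dots,x_H$ from $r$.

Choose a vertex of $Q_\mu$. The functions that vanish there have linear parts of rank $n+d$. By the perturbation there are exactly $n+d$ of them, so their linear parts are independent. They consist of the $n$ functions $\ell_{i,\mu(i)}$ and a set $E_\mu$ of $d$ others.

Fix a set $E$ that occurs in this way. Its common zero set has dimension $n$. Restrict the $\ell_{i,a}$ to that set, and replace those belonging to $E$ by the constant $1$. Every $\mu$ with $E_\mu=E$ now satisfies the conditions of Lemma 2, so there are at most $(4A-4)^{n/2}$ such policies. The number of sets $E$ is at most
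$$\binom{d(H+2)}{d}\le\big(e(H+2)\big)^d.\qquad∎$$

### Proof of Proposition 2

**Two folds.** For $p\in\{0,1\}$, let the following maxima range over the $A$ indices $k\in\{0,\dots,2A-1\}$ of parity $p$:
$$\phi_p(u,w)=\max_k\,(2ku-k^2w),\qquad \psi_p(z)=\max_k\,\langle\omega_k,z\rangle.$$
Here $z\in\mathbb R^2$ and $\omega_k=(\cos\frac{\pi k}A,\sin\frac{\pi k}A)$. We use two facts.

- (a) Let $w=1$ and $u=k+\frac12$, with $0\le k\le2A-2$. Then $\phi_0=\phi_1=k(k+1)$, and the two maxima are attained uniquely, at the indices $k$ and $k+1$. This follows from $2ju-j^2=u^2-(u-j)^2$.
- (b) For $c>0$ and $k$ modulo $2A$, the equations $\langle\omega_k,z\rangle=\langle\omega_{k+1},z\rangle=c$ have a unique solution, which bisects $\omega_k$ and $\omega_{k+1}$. There $\psi_0=\psi_1=c$, and the two maxima are attained uniquely, at $k$ and $k+1$.

Put $\kappa=4A^2$ and define $F:\mathbb R^{S-1}\to\mathbb R^S$ as follows. For even $S$, write $y=(w,u,u',z_1,\dots,z_m)$ with $m=(S-4)/2$, and let
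$$\begin{aligned}F(y)=\big(&\phi_0(u,w),\ \phi_1(u,w),\ \kappa w+\phi_0(u',w),\ \kappa w+\phi_1(u',w),\\ &\psi_0(z_1),\ \psi_1(z_1),\ \dots,\ \psi_0(z_m),\ \psi_1(z_m)\big).\end{aligned}$$
For odd $S$, take $m=(S-3)/2$, omit $u'$, and replace the third and fourth coordinates by the single coordinate $\kappa w$. In both cases $F_s=\max_{a\in[A]}f_{s,a}$ for linear forms $f_{s,a}$ on the half-space $w>0$. For the single coordinate we use $f_{s,a}=(\kappa+1-a)w$, whose unique maximizer there is $a=1$.

Set $w=1$, $u=k+\frac12$ and, if present, $u'=k'+\frac12$, as in (a). Let $b=k(k+1)$. Let $c=\kappa+k'(k'+1)$ for even $S$ and $c=\kappa$ for odd $S$, so that $c>b$. Choose each $z_i$ as in (b) with this $c$. These choices give $R$ points, whose unique maximizers form distinct decision rules $\tau_1,\dots,\tau_R$. At each of these points,
$$F(y)=(b,b,c,\dots,c).$$

Let $D:\mathbb R^S\to\mathbb R^{S-1}$ be a linear surjection whose kernel is the constant vectors and which sends $(0,0,1,\dots,1)$ to $e_1=(1,0,\dots,0)$. Define the linear maps
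$$G_jy=D\big(f_{s,\tau_j(s)}(y)\big)_{s\in[S]}.$$
Dividing the $j$-th point by its value of $c-b$ gives a point $y^j$ with positive first coordinate and $G_jy^j=e_1$.

Each $G_j$ is invertible. Indeed, $G_jy=0$ means that all $S$ selected forms are equal at $y$. This forces $u=(k+\frac12)w$ and, if present, $u'=(k'+\frac12)w$. The first and third forms then give $bw=cw$. Hence $w$, $u$ and $u'$ vanish, all selected forms are zero, and every $z_i$ is zero.

**The kernel.** For $\theta>0$, let
$$C_\theta=\{(w,v)\in\mathbb R\times\mathbb R^{S-2}:w>0,\ \|v\|\le\theta w\}.$$
Let $U_j$ be the open cone on which $\tau_j$ gives the unique maximizers of the forms $f_{s,a}$. Choose $\beta$ so that every $y^j$ is interior to $C_\beta$. Since $G_j^{-1}e_1=y^j$, continuity and homogeneity give an $\alpha>0$ such that
$$G_j^{-1}C_\alpha\subset U_j\cap\operatorname{int}C_\beta\qquad\text{for all }j.$$

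The map $W(w,v)=(w,\beta v/\alpha)$ sends $C_\alpha$ onto $C_\beta$. Define the rows of $P$ by
$$P_{s,a}x=\frac1S\sum_{s'}x(s')+\delta\,f_{s,a}(WDx).$$
They sum to one because $D$ annihilates constants, and they are positive for small $\delta>0$.

**Realizing every sequence.** Let $\mathcal T$ be the Bellman operator of $P$ with zero rewards. If $y=WDx$ lies in $U_j$, then $\tau_j$ gives the unique maximizers at $x$, and
$$WD\,\mathcal Tx=\delta WG_jy.$$
The inverse $B_j=\delta^{-1}G_j^{-1}W^{-1}$ of this linear map satisfies
$$B_jC_\beta\subset U_j\cap\operatorname{int}C_\beta.\tag{4}$$

Given $j_1,\dots,j_H$, take any $y_H\in C_\beta$ and set $y_{h-1}=B_{j_h}y_h$ for $h=H,\dots,1$. Choose $x$ with $WDx=y_0$. By (4) and induction, $WD\,\mathcal T^hx=y_h$, and the $h$-th update uses $\tau_{j_h}$ with unique maximizers. Lemma 1 converts the terminal value $x$ into a reward vector.

Finally, keep $W$ and $D$ fixed and vary $P$ among stochastic kernels. In the coordinates $y=WDx$, the maps $B_j$ and the strict linear inequalities defining $U_j$ vary continuously. Since $C_\beta$ has a compact cross-section, (4) persists in a neighborhood of $P$. ∎

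### Proof of Proposition 3

**The growth rate.** Let $N_H=\max_P|\Phi_H(P)|$. Lemma 1 gives $N_{H+L}\le N_HN_L$. By Fekete's lemma, $(\ln N_H)/H$ converges to a limit $\gamma$.

Fix $L$. As $P$ varies, the set $\Phi_L(P)\subset[A]^{SL}$ takes at most $2^{A^{SL}}$ values. By Lemma 1, a policy in $\Phi_H$ consists of $\lfloor H/L\rfloor$ blocks from one such set, followed by fewer than $L$ decision rules. Therefore
$$N_H\le|\Phi_H|\le2^{A^{SL}}A^{SL}N_L^{\lfloor H/L\rfloor}.$$
Take logarithms and divide by $H$. Letting $H\to\infty$ and then $L\to\infty$ shows that $(\ln|\Phi_H|)/H\to\gamma$. Propositions 1 and 2 give the stated bounds.

**Two states.** Put $t_h=V_h(1)-V_h(2)$ and $p_{s,a}=P_{s,a}(1)$. Then $\sigma_h$ is a function of $t_{h-1}$, and $t_h=f(t_{h-1})$, where
$$f(t)=\max_a\{r(1,a)+p_{1,a}t\}-\max_a\{r(2,a)+p_{2,a}t\}.$$
This function is 1-Lipschitz. The line splits into $O(A)$ intervals, with single points allowed, on each of which $f$ is affine and the decision rule is constant.

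If $f$ has no fixed point, then $f(t)-t$ has constant sign and $(t_h)$ is monotone. The policy then consists of $O(A)$ constant runs.

Otherwise, let $f(c)=c$. Refine the partition, still into $O(A)$ intervals, so that the sign of $f(t)-c$ is constant on each. Mark on $[0,\infty)$ the point $0$ and the distances from $c$ to all endpoints. The marked points and the open gaps between them form $O(A)$ cells.

Since $|t_h-c|$ is nonincreasing, time splits into $O(A)$ runs during which this distance stays in one cell. Within a run, the sign of $t_h-c$ determines the interval containing $t_h$. It therefore determines both the next decision rule and the next sign.

In either case, each run is described by its length and by data taking a number of values that depends only on $A$. Hence $|\Phi_H|\le C_AH^{O(A)}$ for a constant $C_A$. ∎

### Proof of Proposition 4

**Parameters.** Let $2^b$ be the largest power of two not exceeding $S/8$. Put
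$$K=2^bA,\qquad H'=H-b-2,\qquad R=R(\lfloor S/2\rfloor,A),\qquad\Lambda=H'\ln R.$$
Then $K\ge4$, $SA/16\le K\le SA/8$ and $H'\ge H/2$. Also $R\ge A^{\lfloor S/4\rfloor}\ge A^{S/5}$, so that $\Lambda\ge SH\ln(A)/10$. Set
$$q=\frac1{2T},\qquad\varepsilon=\min\Big\{\frac12,\ \frac15\sqrt{\frac{K\Lambda}T}\Big\}.$$

**The instance.** The states are an initial state, a complete binary tree with $2^b$ leaves, an absorbing sink, and a closed set $X$ of $\lfloor S/2\rfloor$ states carrying a kernel from Proposition 2. Unused states are further sinks.

- At the initial state, action 1 is the *decoy*. It pays $\frac14+\frac\varepsilon4$. It leads to a uniform state of $X$ with probability $q$, and otherwise to the sink. All other actions lead to the root of the tree.
- At an internal node, action 1 leads to the left child and the other actions lead to the right child.
- The $K$ pairs of a leaf and an action are the *arms*. Arm $k$ pays $Y/2$, where $Y$ is Bernoulli with mean $\frac12+\varepsilon\mathbf 1\{k=k^*\}$ and $k^*$ is uniform on $[K]$. It leads to a uniform state of $X$ with probability $q/2$, and otherwise to the sink. At that point $H'$ steps remain.
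- Let $J$ be uniform on $[R]^{H'}$ and independent of $k^*$. The rewards on $X$ are deterministic given $J$, and are chosen by Proposition 2 so that $\sigma_h=\tau_{J_h}$ on $X$ for $h\le H'$. By affine rescaling, we place the rewards for different values of $J$ in disjoint subintervals of $[0,\varepsilon/(16H)]$.

All other rewards are zero. An episode collects at most $\varepsilon/16$ in $X$, so its total reward lies in $[0,1]$. A single reward observed in $X$ reveals $J$.

The optimal policy goes to arm $k^*$ and follows $J$ on $X$, so it determines $(k^*,J)$. Given $(k^*,J)$, it is independent of the rollout of any fixed policy. Information about $\mu^*$ therefore equals information about $(k^*,J)$.

**The choice of EXACT-IDRL.** Under the prior, a policy that plays the decoy has expected value at least $\frac14+\frac\varepsilon4$. Its information gain is exactly $q\Lambda$.

A policy that plays an arm has expected value at most
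$$\frac14+\frac\varepsilon{2K}+\frac\varepsilon{16}\le\frac14+\frac{3\varepsilon}{16}.$$
By independence, its information gain is $I(k^*;Y)+q\Lambda/2$. Moreover,
$$I(k^*;Y)\le\frac1K\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\varepsilon)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\le\frac{4\varepsilon^2}K\le\frac{4\Lambda}{25T}<\frac{q\Lambda}2.$$

Every decoy policy thus has strictly smaller expected regret and strictly larger information gain than every arm policy. In every MDP of the prior, a decoy policy has regret at least $\frac\varepsilon4-\frac\varepsilon{16}\ge\frac\varepsilon8$. Moving probability from an arm policy to a decoy policy therefore strictly lowers the information ratio. Hence every minimizer is supported on decoy policies.

A decoy episode that ends in the sink leaves the posterior equal to the prior. The agent consequently plays the decoy until it first enters $X$. In each of the $T$ episodes it does so with probability at least $1-qT=\frac12$. Its Bayesian regret is therefore at least $T\varepsilon/16$. Since $K\Lambda\ge S^2HA\ln(A)/160$,
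$$\frac{T\varepsilon}{16}\ge2^{-10}\min\Big\{T,\ S\sqrt{HA\ln(A)\,T}\Big\}.$$

**The regret of PSRL.** PSRL never plays the decoy, and observations in $X$ say nothing about $k^*$. Its choice of arm is thus Thompson sampling in a $K$-armed bandit with rewards $Y\in[0,1]$. For any prior, the Bayesian regret of Thompson sampling in such a bandit is at most $\sqrt{KT\ln(K)/2}$ (Russo & Van Roy, 2016).

The rewards in $X$ add at most $q\varepsilon/16$ to the expected regret of each episode. The total is at most
$$\frac12\sqrt{\frac{KT\ln K}2}+\frac1{64}\le\sqrt{SAT\ln(SA)}.\qquad∎$$
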